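# Solving absolute value equations associated with circular cones by a doubly logarithmic number of linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the absolute value equation $Ax+B|x|=b$ associated with $r$ circular cones, under the condition $\|A^{-1}B\|\le\nu<1$. We construct a deterministic method which, in exact arithmetic, reaches relative error $\varepsilon$ after solving
$$O\Big(r^3\ln\Big(r\ln\frac{16}{(1-\nu)\varepsilon}\Big)\Big)$$
linear systems of Newton type. The bound is independent of the dimensions and angles of the cones, and it needs neither a good starting point nor nondegeneracy. For fixed $r\ge2$, $\nu\ge1/2$, small $\varepsilon$ and large dimension, its order is optimal among deterministic methods that access $B$ only through such systems and matrix–vector products. A corresponding residual bound holds for second-order cone programs whose optimality conditions are solvable. The method also performs auxiliary computations in $\mathbb R^{2r}$. Their cost is independent of the order of $A$ and, for fixed $r$, polynomial in $\ln\frac{16}{(1-\nu)\varepsilon}$, but it is not polynomial in $r$.

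**Keywords** Circular cone, absolute value equation, Newton method, centerpoint, iteration complexity.

**MSC(2010)** 65H10, 65Y20, 90C33.

## 1. Introduction

The absolute value equation associated with circular cones (CCAVE) is
$$Ax+B|x|=b, \tag{1.1}$$
where $A,B\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$ and $x=(x_1,\dots,x_r)\in\mathbb R^{n_1}\times\dots\times\mathbb R^{n_r}$. The absolute value refers to $\mathcal L=\mathcal L^{n_1}_{\theta_1}\times\dots\times\mathcal L^{n_r}_{\theta_r}$, where
$$\mathcal L^{n_i}_{\theta_i}=\{(x_{i1},x_{i2})\in\mathbb R\times\mathbb R^{n_i-1}:\|x_{i2}\|\le x_{i1}\tan\theta_i\},\qquad 0<\theta_i<\pi/2 .$$
Namely, $|x|=x_++x_-$, where $x_+$ is the projection of $x$ onto $\mathcal L$ and $x_-$ is the projection of $-x$ onto the dual cone $\mathcal L^*$. The angle $\pi/4$ gives the second-order cone $\mathcal K^{n_i}$. If all $n_i=1$, then (1.1) is the standard absolute value equation.

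Lin [5] developed generalized SOR-like methods for (1.1); for the standard equation, the SOR-like iteration goes back to Ke and Ma [3]. Both convergence theorems of [5] force the nonnegative comparison matrix $T$ used there to have spectral radius below one. For the splitting $A=M_1-M_2$, the inequality $\det(I-T)>0$ then gives $\|M_1^{-1}M_2\|+\|M_1^{-1}\|\|B\|<1$. Hence those theorems concern a subclass of the problems with
$$A\text{ nonsingular},\qquad \|A^{-1}B\|\le\nu<1. \tag{1.2}$$
The test problems in [5] have few cones, each of large dimension, and every iteration solves a large linear system. This leads to the question studied here: how many linear systems does such a problem require?

We call the solution of one system
$$(A+BJ)x=v \tag{1.3}$$
a *linear solve* if $J=\operatorname{diag}(J_1,\dots,J_r)$, $\|J\|\le1$, and every $J_i$ is a multiple of the identity plus a matrix of rank at most two. The choice $J=0$ occurs in the GSOR iteration of [5], and the Jacobians of $|x|$ also have this form.

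The standard global bounds are linear in the number of correct digits. GSOR with $\omega=1$ needs $O((1-\nu)^{-1}\ln(1/\varepsilon))$ solves. Path-following methods need $O(\sqrt r)$ Newton systems for each halving of the gap [9]. Recent work on the orthant [7, 13] improves other factors in such bounds but retains the linear dependence on the number of digits. The generalized Newton methods of [2, 8] converge quadratically, but only locally.

Doubly logarithmic bounds are known in other settings. Ye [14] obtained $O(\ln\ln(1/\varepsilon))$ iterations for quadratic minimization with one sphere constraint, by combining bisection and Newton's method for the single multiplier. Zhang and Yang [15] use bisection and Newton steps for complementarity over one second-order cone. Algebraic algorithms such as Renegar's [11] handle several variables with a doubly logarithmic dependence on the accuracy. Their cost, however, involves the degrees of the polynomials, which here grow with $n$.

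In this paper we show that, under (1.2), relative error $\varepsilon\in(0,1]$ can be reached with
$$O(r^3\Lambda)\ \text{linear solves},\qquad \Lambda:=\ln\Big(r\ln\frac{16}{(1-\nu)\varepsilon}\Big), \tag{1.4}$$
where the implied constant is absolute. To our knowledge, no global doubly logarithmic bound independent of $n$ was previously known for several cones. We also prove a lower bound of the same order for deterministic methods when $r\ge2$ is fixed, $\nu\ge1/2$, $\varepsilon$ is small and the dimension is large. These results count large linear systems in exact arithmetic. The auxiliary work is accounted for separately in Remark 3.1.

The proof reduces (1.1) to a monotone equation in $2r$ positive variables. From any trial point, $O(r)$ Newton steps either finish the computation, give a deep cut, or confine the solution to a slab much thinner than its distance from the trial point. A weighted centerpoint rule then finds the orders of magnitude of the variables and their digits simultaneously.

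Several tools come from elsewhere. The local norms are modelled on those of Nesterov and Nemirovskii [9], and (2.6) below is akin to their compatibility condition. Regularization proportional to the residual appears in [4]. The weights follow the weighted majority principle [6], and the determinant argument is the usual one for the linear eluder dimension [12]. Chen, Li and Yannakakis [1] used balanced points of a candidate grid to bound the query complexity of fixed points.

Section 2 derives the reduced equation. Section 3 presents the method and proves (1.4). Section 4 contains the lower bound, and Section 5 some concluding remarks.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $\mathbf 1$ is the vector of ones. Componentwise products and quotients are written $z\circ h$ and $h/z$. All constants implied by $O(\cdot)$ are absolute.

## 2. Preliminaries

Assume (1.2), and put
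$$C=A^{-1}B,\qquad \delta=1-\nu,\qquad N=2r,\qquad \mu=\frac{\delta\varepsilon^2}{64N}.$$
We have $x=x_+-x_-$ and $\langle x_+,x_-\rangle=0$. The map $x\mapsto|x|$ preserves the norm and is nonexpansive [5, Proposition 2.2], so (1.1) has a unique solution $x^*$.

One linear solve gives $d=A^{-1}b$. If $d=0$, then $x^*=0$. Otherwise we scale $b$ so that $\|d\|=1$, and then
$$1/2\le\|x^*\|\le1/\delta .$$

Let
$$\Gamma=\{(p,m):A(p-m)+B(p+m)=b\},$$
and let $\Gamma_0$ be the corresponding space with $b=0$. Then $(x^*_+,x^*_-)\in\Gamma$. On $\Gamma_0$ we have $\|p-m\|\le\nu\|p+m\|$, so
$$4\langle p,m\rangle\ge\delta\|p+m\|^2\ge\delta\|p-m\|^2 . \tag{2.1}$$
The Cauchy–Schwarz inequality for this quadratic form gives, for two pairs in $\Gamma_0$,
$$|\langle p,m'\rangle+\langle p',m\rangle|\le2\langle p,m\rangle^{1/2}\langle p',m'\rangle^{1/2}. \tag{2.2}$$

For a pair $(p,m)$ write $\bar p_i=p_{i2}\cot\theta_i$ and $\bar m_i=m_{i2}\tan\theta_i$. Thus $\langle p_i,m_i\rangle=p_{i1}m_{i1}+\langle\bar p_i,\bar m_i\rangle$. The conditions $p\in\mathcal L$ and $m\in\mathcal L^*$ become $\|\bar p_i\|\le p_{i1}$ and $\|\bar m_i\|\le m_{i1}$.

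For every positive vector $z=(\alpha,\beta)\in\mathbb R^r\times\mathbb R^r$, there is exactly one pair in $\Gamma$ of the form
$$p_{i1}=\alpha_i,\qquad \bar p_i=\alpha_iu_i,\qquad \bar m_i=-\beta_iu_i,\qquad u_i\in\mathbb R^{n_i-1}. \tag{2.3}$$
Indeed, with $x=p-m$, these conditions say that
$$p_i+m_i=J_ix_i+(2\alpha_i,0),\qquad J_i=\operatorname{diag}\Big(-1,\ \frac{\alpha_i\tan^2\theta_i-\beta_i}{\alpha_i\tan^2\theta_i+\beta_i}\,I\Big).$$
So $x=x(z)$ solves a nonsingular system (1.3), and the pair depends smoothly on $z$. Define the *reduced map* $F=(F^\alpha,F^\beta)$ by
$$F_i^\alpha(z)=m_{i1}-\frac{\beta_i}2(1+\|u_i\|^2)-\frac\mu{\alpha_i},\qquad F_i^\beta(z)=\frac{\alpha_i}2(1-\|u_i\|^2)-\frac\mu{\beta_i}. \tag{2.4}$$

The linearization error of $F$ is controlled by the symmetric part of $F'$, with a constant that does not depend on the data.

**Proposition 2.1.** *For all positive $z$ and $z'$,*
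$$\langle F(z')-F(z),z'-z\rangle\ge\frac\delta4\|x(z')-x(z)\|^2. \tag{2.5}$$
*In particular, $[h]_z:=\langle F'(z)h,h\rangle^{1/2}$ is a seminorm. If $\|h/z\|\le1/4$, then for every $k\in\mathbb R^N$,*
$$|\langle F(z+h)-F(z)-F'(z)h,k\rangle|\le25\big(\|h/z\|\,[h]_z[k]_z+\|k/z\|\,[h]_z^2\big). \tag{2.6}$$

**Proof.** Let $F_0$ denote $F$ without the terms containing $\mu$. Put $s_i=\beta_i/\alpha_i$ and $\|v\|_s^2=\sum_is_i\|v_i\|^2$.

For $h=(h^\alpha,h^\beta)$, let $(p^h,m^h)\in\Gamma_0$ be the derivative of $(p,m)$ in the direction $h$. Let $v_i^h$ be $\alpha_i$ times the derivative of $u_i$. Differentiation gives
$$p^h_{i1}=h_i^\alpha,\qquad\bar p_i^h=h_i^\alpha u_i+v_i^h,\qquad\bar m_i^h=-h_i^\beta u_i-s_iv_i^h, \tag{2.7}$$
$$\begin{aligned}(F_0'h)_i^\alpha&=m_{i1}^h-\tfrac12h_i^\beta(1+\|u_i\|^2)-s_i\langle u_i,v_i^h\rangle,\\(F_0'h)_i^\beta&=\tfrac12h_i^\alpha(1-\|u_i\|^2)-\langle u_i,v_i^h\rangle.\end{aligned} \tag{2.8}$$
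Consequently
$$h_i^\alpha(F_0'h)_i^\alpha+h_i^\beta(F_0'h)_i^\beta=\langle p_i^h,m_i^h\rangle+s_i\|v_i^h\|^2, \tag{2.9}$$
and
$$[h]_z^2=\langle p^h,m^h\rangle+\|v^h\|_s^2+\mu\|h/z\|^2. \tag{2.10}$$

Let $z'=z+h$, and mark the quantities belonging to $z'$ by primes. The difference $(p'-p,m'-m)$ satisfies (2.7) with $v_i=\alpha_i'(u_i'-u_i)$ and $s_i'$ in place of $v_i^h$ and $s_i$. The difference $F_0(z')-F_0(z)$ is given by (2.8) with the same replacements, minus $\frac12\|u_i'-u_i\|^2(\beta_i',\alpha_i')$ in block $i$. The computation leading to (2.9) now yields
$$\langle F_0(z')-F_0(z),h\rangle=\langle p'-p,m'-m\rangle+\frac12\sum_i(\alpha_i\beta_i'+\alpha_i'\beta_i)\|u_i'-u_i\|^2 .$$
The map $z\mapsto-\mu\mathbf 1/z$ is monotone, so (2.5) follows from (2.1).

Suppose now that $t=\|h/z\|\le1/4$. Then $3/5\le s_i'/s_i\le5/3$ and $|s_i'/s_i-1|\le3t$. Put $e=v-v^h$ and
$$(p^e,m^e)=(p'-p-p^h,\ m'-m-m^h)\in\Gamma_0 .$$
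This pair satisfies
$$p^e_{i1}=0,\qquad\bar p_i^e=e_i,\qquad\bar m_i^e=-s_i'e_i-(s_i'-s_i)v_i^h .$$
Hence $\langle p^e,m^e\rangle+\frac35\|e\|_s^2\le3t\|e\|_s[h]_z$. Since $\langle p^e,m^e\rangle\ge0$, we get
$$\|e\|_s\le5t[h]_z,\qquad\langle p^e,m^e\rangle\le15t^2[h]_z^2 .$$

The two components in block $i$ of $F_0(z')-F_0(z)-F_0'h$ are
$$m^e_{i1}+\langle u_i,\bar m_i^e\rangle-\tfrac12\beta_i'\|u_i'-u_i\|^2,\qquad-\langle u_i,e_i\rangle-\tfrac12\alpha_i'\|u_i'-u_i\|^2 .$$
By (2.7) for the direction $k$, the inner product of this remainder with $k$ equals
$$\big(\langle p^k,m^e\rangle+\langle p^e,m^k\rangle\big)+\sum_i\langle v_i^k,s_ie_i-\bar m_i^e\rangle-\frac12\sum_i\Big(\frac{k_i^\alpha}{\alpha_i'}+\frac{k_i^\beta}{\beta_i'}\Big)s_i'\|v_i\|^2 .$$
By (2.2) and (2.10), the first two terms are at most $8t[h]_z[k]_z$ and $17t[h]_z[k]_z$ in absolute value. Since $\|v\|_s\le\frac94[h]_z$, the third is at most $12\|k/z\|[h]_z^2$. The terms containing $\mu$ contribute at most $\frac43\|k/z\|\,\mu\|h/z\|^2$. This proves (2.6). □

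**Proposition 2.2.** *The map $F$ has a zero $z^*\in\Omega:=[\mu\delta,2/\delta]^N$, and $\|x(z^*)-x^*\|\le\varepsilon/4$. Moreover, for $R=(2r/(\delta\varepsilon))^{K_0}$ with a suitable absolute constant $K_0$,*
$$R\ge\frac{64}{\delta\varepsilon^2},\qquad\Omega\subset[1/R,R]^N,\qquad\|z\circ F(z)\|\le R\quad(z\in\Omega). \tag{2.11}$$

**Proof.** Let $\Phi(p)=-\sum_i\ln(p_{i1}^2-\|\bar p_i\|^2)$ be the convex barrier of $\mathcal L$, and let $\pi(x)$ minimize $\frac12\|p-x\|^2+\mu\Phi(p)$. The reflected proximal map $2\pi-I$ is nonexpansive. Hence the equation $x=d-C(2\pi(x)-x)$ has a solution.

For this solution put $p=\pi(x)$ and $m=p-x=-\mu\nabla\Phi(p)$. The pair lies in $\Gamma$. Computing the gradient shows that it has the form (2.3), with
$$\|u_i\|<1,\qquad m_{i1}=\beta_i,\qquad\alpha_i\beta_i(1-\|u_i\|^2)=2\mu .$$
So $z^*=(\alpha,\beta)$ is a zero of $F$.

Also $p\in\mathcal L$, $m\in\mathcal L^*$ and $\langle p,m\rangle=N\mu$, whence $\langle p-x_+^*,m-x_-^*\rangle\le N\mu$. By (2.1),
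$$\|x(z^*)-x^*\|\le\|p+m-|x^*|\,\|\le\varepsilon/4 .$$
Thus $\alpha_i+\beta_i\le\|p+m\|\le2/\delta$. Together with $\alpha_i\beta_i\ge2\mu$, this gives $z^*\in\Omega$.

For arbitrary $z\in\Omega$, let $q=p+m$. We have
$$4\langle p,m\rangle=\|q\|^2-\|d-Cq\|^2\ge\delta\|q\|^2-2\|q\|-1 .$$
Since $m_{i1}=q_{i1}-\alpha_i$, (2.3) now implies
$$\delta\|q\|^2+4\sum_i\alpha_i\beta_i\|u_i\|^2\le(4\|\alpha\|+2)\|q\|+1 .$$
So $\|q\|$ and $\sum_i\alpha_i\beta_i\|u_i\|^2$ are bounded by a fixed polynomial in $r/\delta$. By (2.4), the same holds for $\|z\circ F(z)\|$. The other two requirements in (2.11) hold for large $K_0$. □

**Proposition 2.3.** *One linear solve gives $F(z)$. After that, one further solve gives the solution of $(F'(z)+W)h=g$, for any positive diagonal matrix $W$ and any $g\in\mathbb R^N$. Each task also uses one product with $B$ and $O(n)$ operations.*

**Proof.** The first assertion follows from the discussion of (2.3). For the second, put $\widetilde W=W+\mu\operatorname{diag}(z)^{-2}$, so that the system is $(F_0'+\widetilde W)h=g$.

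By (2.7), the block $p_i^h$ determines $h_i^\alpha$ and $v_i^h$. By (2.8), the two equations of block $i$ then determine $h_i^\beta$ and $m_{i1}^h$, in this order. Hence
$$m_i^h=-H_ip_i^h+a_i$$
with a known matrix $H_i$ and a known vector $a_i$.

Applying (2.9) with $g=0$ shows that $\langle H_ip_i,p_i\rangle\ge0$ for all $p_i$. On the subspace $\{p_{i1}=0,\ p_{i2}\perp u_i\}$, which has codimension at most two, $H_i$ acts as multiplication by $s_i\cot^2\theta_i$. So the matrices $J_i=(I-H_i)(I+H_i)^{-1}$ are admissible in (1.3). The vector $p^h+m^h$ equals $J(p^h-m^h)$ plus a known vector. The condition $(p^h,m^h)\in\Gamma_0$ is therefore a system (1.3), and its solution determines $h$. □

We shall also use the centerpoint theorem.

**Lemma 2.1.** [10] *For every nonempty finite family of points in $\mathbb R^N$ with positive weights, there is a point $c$ in their convex hull such that each closed half-space containing $c$ carries at least $1/(N+1)$ of the total weight.*

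## 3. A Newton–centerpoint iteration method

We first describe what can be learned from one trial point $c\in\Omega$. Set
$$G(y)=c\circ F(c+c\circ y),\qquad y^*=z^*/c-\mathbf 1,\qquad D_c(z)=2N+\sum_{l=1}^Nz_l/c_l .$$
Then $G$ is monotone, $G(y^*)=0$ and $D_c(c)=3N$. In this section $[h]_y=\langle G'(y)h,h\rangle^{1/2}$. For $\tau>0$ define
$$\|h\|_{y,\tau}^2=\|h\|^2+\frac{[h]_y^2}\tau,\qquad\lambda(y,\tau)=\max_{\|k\|_{y,\tau}\le1}\langle G(y)/\tau+y,k\rangle .$$

Let $E_y(h)=G(y+h)-G(y)-G'(y)h$. If $\|y\|$ and $\|y+h\|$ are at most $1/10$, then (2.6) gives
$$|\langle E_y(h),k\rangle|\le30\big(\|h\|[h]_y[k]_y+\|k\|[h]_y^2\big)\le60\tau\|h\|_{y,\tau}^2\|k\|_{y,\tau}. \tag{3.1}$$
In particular,
$$\big|\langle G(y+h)-G(y),h\rangle-[h]_y^2\big|\le60\|h\|[h]_y^2 . \tag{3.2}$$
The Newton step for the equation $G(y)+\tau y=0$ is
$$h=-(G'(y)+\tau I)^{-1}(G(y)+\tau y). \tag{3.3}$$

**Lemma 3.1.** *Let $\gamma=10^{-3}$, $\|y\|\le\gamma$ and $\tau>0$.*

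(1) *If $\|h\|_{y,\tau}\le\gamma$, then the norms $\|\cdot\|_{y,\tau}$ and $\|\cdot\|_{y+h,\tau}$ differ by at most a factor of two.*

(2) *The step (3.3) satisfies*
$$\|h\|_{y,\tau}^2=-\langle G(y)/\tau+y,h\rangle,\qquad\|h\|_{y,\tau}\le\lambda(y,\tau).$$
*If $\|h\|_{y,\tau}\le\gamma$, then $\lambda(y+h,\tau)\le120\|h\|_{y,\tau}^2$.*

(3) *Let $\Delta=y^*-y$ and $D=D_c(z^*)$. If $\|y\|+\lambda(y,\tau)\le\gamma^2$, then*
$$\|\Delta\|_{y,\tau}\le2D,\qquad|\langle G'(y)k,\Delta\rangle|\le2\tau D\|k\|_{y,\tau}\quad(k\in\mathbb R^N).$$

**Proof.** (1) Normalize $k$ by $\|k\|_{y,\tau}=\gamma$, and consider
$$\|k\|^2+\tau^{-1}\langle G(y+h+k)-G(y+h),k\rangle .$$
By (3.2), its ratio to $\|k\|_{y+h,\tau}^2$ is within $60\gamma$ of one. It also equals
$$\gamma^2+\tau^{-1}\langle E_y(h+k)-E_y(h),k\rangle,$$
so by (3.1) its ratio to $\gamma^2$ is within $300\gamma$ of one. This proves (1).

(2) The first two assertions follow from (3.3). The new residual is $G(y+h)+\tau(y+h)=E_y(h)$. Apply (3.1) and part (1).

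(3) Put $X=\|\Delta\|_{y,\tau}$, and let $\|k\|_{y,\tau}=\gamma$. Monotonicity gives $\langle G(y+k),\Delta-k\rangle\le0$. Expanding at $y$ and using (3.1),
$$\langle G'(y)k,\Delta\rangle\le\tau\gamma^2+61\tau\gamma^2(X+\gamma)\le\tau\gamma(1+X/2).$$
By homogeneity,
$$|\langle G'(y)k,\Delta\rangle|\le\tau(1+X/2)\|k\|_{y,\tau}\qquad\text{for all }k .$$
Taking $k=\Delta$ gives $X^2-\|\Delta\|^2\le X+X^2/2$, and hence $X\le2(1+\|\Delta\|)$. Since $1+\|\Delta\|\le D$, both assertions follow. □

Part (3) does not require $y^*$ to be near $y$. This allows local Newton steps to give information about a distant solution.

Fix $\rho=\rho_0/N$, where $\rho_0>0$ is a sufficiently small absolute constant, and put $f_{\min}=1/(12NR^3)$.

**Method 3.1** (Newton iteration from a trial point $c\in\Omega$).

*Step 1.* Set $y_0=0$, $w_0=0$, $f_0=\|G(0)\|$ and $j=0$. If $f_0\le f_{\min}$, return $c$ as a *final point*.

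*Step 2.* Increase $j$ by one and set $\tau_j=f_{j-1}/\rho$. Starting from $y_{j-1}$, take three Newton steps (3.3) with $\tau=\tau_j$, and call the result $y_j$. Set $w_j=\|y_j\|$ and $f_j=\tau_jw_j$. If $f_j\le f_{\min}$, return $c+c\circ y_j$ as a *final point*.

*Step 3.* If $w_j\ge\rho^2$, return a *cut* with normal $g=y_j/w_j$.

*Step 4.* Compute
$$\sigma_j=\tau_jw_j^{-16},\qquad k_j=(G'(y_j)+\sigma_jI)^{-1}y_j,\qquad g_j=y_j-\sigma_jk_j .$$
If $\|g_j\|\ge w_j^2$, return a *slab* with normal $g=g_j/\|g_j\|$. Otherwise go to Step 2.

A cut or slab is returned together with $w=w_j$ and the affine function
$$\ell(z)=\langle g,\ y_j+\mathbf 1-z/c\rangle . \tag{3.4}$$

**Theorem 3.1.** *Method 3.1 stops with $j\le37N+1$. Its output has the following properties.*

(1) *A final point $z$ satisfies $\langle F(z),z-z^*\rangle\le1/R$.*

(2) *A cut satisfies $\rho^2\le w\le4\rho$, $\ \ell(c)=w$ and $\ell(z^*)\le2w^3D_c(z^*)$.*

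(3) *A slab satisfies $\rho f_{\min}/R\le w<\rho^2$, $\ \ell(c)\ge w^2$ and $|\ell(z^*)|\le2w^7D_c(z^*)$.*

**Proof.** The implied constants in this proof do not depend on $\rho_0$.

*Accuracy of the iterates.* We prove by induction that
$$w_{j-1}/2\le w_j\le4\rho,\qquad\lambda(y_j,\tau_j)\le w_j^4 . \tag{3.5}$$
Write $y=y_{j-1}$, $w=w_{j-1}<\rho^2$ and $\tau=\tau_j$. Let $h$ be the first Newton step of stage $j$, and put $X=\|h\|_{y,\tau}$.

If $j\ge2$, then $\tau_{j-1}/\tau=\rho/w\ge2$. By the induction hypothesis, $e=G(y)/\tau_{j-1}+y$ satisfies $|\langle e,h\rangle|\le w^4X$. Lemma 3.1(2) gives
$$0\le X^2=\Big(\frac\rho w-1\Big)\langle y,h\rangle-\frac\rho w\langle e,h\rangle\le\rho\|h\|+\rho w^3X .$$
With $s=w+\|h\|$, it follows that
$$X\le2\rho,\qquad X^2\le\rho s,\qquad\langle y,h\rangle\ge-w^4 .$$
For $j=1$ these three inequalities follow from $y=0$ and $X^2\le\rho\|h\|$.

Thus $s\le3\rho$ and $2s/3\le\|y+h\|\le s$. By Lemma 3.1(2), $\lambda(y+h,\tau)\le120\rho s$. The next two Newton steps therefore have total length at most $240\rho s\le s/6$, and they leave $\lambda\le120^7\rho^4s^4\le(s/2)^4$. Hence $s/2\le w_j\le7s/6$, and (3.5) follows. In particular, Lemma 3.1(3) applies at every $(y_j,\tau_j)$.

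*The output.* Let $j$ be the last stage, $\Delta=y^*-y_j$ and $D=D_c(z^*)\le3NR^2$.

For a final point with $j\ge1$,
$$\langle F(z),z-z^*\rangle=-\langle G(y_j),\Delta\rangle\le\tau_j(w_j+w_j^4)\,2D\le4f_jD\le1/R .$$
For $j=0$ the same quantity is at most $f_0D\le1/R$.

For a cut, the inequality $\langle G(y_j),\Delta\rangle\le0$ gives
$$-\langle y_j,\Delta\rangle\le w_j^4\|\Delta\|_{y_j,\tau_j}\le2w_j^4D .$$
Since $\ell(z^*)=-\langle g,\Delta\rangle$, this proves (2).

In Step 4 we have $g_j=G'(y_j)k_j$ and $\sigma_j\|k_j\|^2+[k_j]_{y_j}^2=\langle y_j,k_j\rangle$. As $\tau_j\le\sigma_j$, this implies
$$\|k_j\|\le w_j/\sigma_j,\qquad\tau_j\|k_j\|_{y_j,\tau_j}\le w_j\sqrt{\tau_j/\sigma_j}=w_j^9 .$$
For a slab, Lemma 3.1(3) therefore gives $|\ell(z^*)|\le2w_j^7D$. Moreover,
$$\langle g_j,y_j\rangle=\|g_j\|^2+\sigma_j[k_j]_{y_j}^2,$$
so $\ell(c)\ge\|g_j\|\ge w_j^2$. Finally, $\tau_j\le\tau_1\le R/\rho$ by (2.11), and hence $w_j=f_j/\tau_j\ge\rho f_{\min}/R$.

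*The number of stages.* Suppose that stage $j$ ends without a return, and let $1\le i\le j-37$. We show that $y_i$ and $y_j$ are almost orthogonal.

Put $\tau=\tau_{i+1}$, so that $\tau_iw_i=\rho\tau$. For $1\le l<j$ we have $\tau_{l+1}\le\tau_l\sqrt{w_l}$ and $w_l\le2^{j-l}w_j$. Using the last 36 of these inequalities gives $\tau_j=O(\tau w_j^{18})$. Since $w_j<\rho^2$ and $\rho_0$ is small,
$$\sigma_j\le\tau\rho^3,\qquad\tau_j\le\tau\rho^6 .$$
Together with (3.5), this yields for every $k$
$$\begin{aligned}|\langle G(y_i)+\tau_iy_i,k\rangle|&\le\tau\rho^3\|k\|_{y_i,\tau},\\|\langle G(y_j),k\rangle|\le\tau_j\|k\|_{y_j,\tau_j}&\le\tau\rho^3\|k\|_{y_j,\tau}.\end{aligned} \tag{3.6}$$

Let $h=y_i-y_j$, so that $\|h\|\le2\rho^2$, and put
$$Y^2=\|h\|^2+\tau^{-1}\langle G(y_i)-G(y_j),h\rangle .$$
By (3.2), both $\|h\|_{y_i,\tau}$ and $\|h\|_{y_j,\tau}$ are at most $2Y$. By (3.6),
$$Y^2\le\|h\|^2+\rho\|h\|+4\rho^3Y,$$
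so $Y^2=O(\rho^3)$.

Since the test in Step 4 failed, the vector $v=\sigma_jk_j/w_j$ satisfies
$$\|v\|\le1,\qquad\|v-y_j/w_j\|<\rho^2,\qquad\|G'(y_j)v\|\le\sigma_j .$$
Hence $[v]_{y_j}^2\le\tau\rho^3$ and $\|v\|_{y_j,\tau}\le2$. Lemma 3.1(1) gives $\|v\|_{y_i,\tau}\le4$.

Take the inner product of $v$ with the identity
$$\tau_iy_i=\big(G(y_i)+\tau_iy_i\big)-G(y_j)-G'(y_j)h-E_{y_j}(h).$$
The first, second and fourth terms contribute $O(\tau\rho^3)$, by (3.6) and (3.1). So does the third, because
$$|\langle G'(y_j)h,v\rangle|\le2[h]_{y_j}[v]_{y_j}+|\langle h,G'(y_j)v\rangle| .$$
Dividing by $\tau_iw_i=\rho\tau$, we obtain
$$|\langle y_i/w_i,\ y_j/w_j\rangle|=O(\rho^2)<1/N .$$

If stage $37N+1$ ended without a return, the stages $1,38,\dots,37N+1$ would give $N+1$ unit vectors in $\mathbb R^N$ with a strictly diagonally dominant Gram matrix. This is impossible. □

It remains to choose the trial points. Cover $\Omega$ by *cells*
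$$\prod_{l=1}^N[\hat z_l,(1+\rho^4)\hat z_l]$$
whose corners form a geometric grid. By (2.11), this can be done with $M$ cells, where
$$\ln M=O(N\ln(N\ln R))=O(N\Lambda). \tag{3.7}$$

**Method 3.2** (Newton–centerpoint iteration for CCAVE (1.1)).

*Step 1.* Set $P=\Omega$ and give each cell weight one.

*Step 2.* Discard the cells that do not meet $P$. In each remaining cell choose a *representative* belonging to $P$. Let $c$ be a centerpoint of the weighted representatives, as in Lemma 2.1.

*Step 3.* Run Method 3.1 from $c$. If it returns a final point $z$, output $x(z)$ and stop.

*Step 4.* Call a cell *hit* if its representative $z$ satisfies
$$\ell(z)\ge\frac{\ell(c)}{3N}D_c(z). \tag{3.8}$$
Halve the weight of every cell that is hit.

*Step 5.* For a cut, add the inequality $\ell(z)\le2w^3D_c(z)$ to $P$. For a slab, add $|\ell(z)|\le2w^7D_c(z)$. Go to Step 2.

**Theorem 3.2.** *Assume (1.2) with $\nu$ given, and let $0<\varepsilon\le1$. For arbitrary dimensions and angles of the $r$ cones, Method 3.2, run in exact arithmetic, returns a vector $x$ with*
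$$\|x-x^*\|\le\varepsilon\|x^*\|$$
*after $O(r^3\Lambda)$ linear solves and products with $B$.*

**Proof.** By Theorem 3.1, the polytope $P$ always contains $z^*$. Condition (3.8) defines a closed half-space containing $c$, or the whole space. By Lemma 2.1, every completed round therefore multiplies the total weight by at most
$$1-\frac1{2(N+1)}. \tag{3.9}$$
Fix a cell containing $z^*$, with lower corner $\hat z$. It is never discarded. We bound the number of times it is hit.

If $z$ is its representative, then $|\ell(z)-\ell(z^*)|\le\rho^4D_c(z)$ and $D_c(z^*)\le2D_c(z)$. For a cut, Theorem 3.1(2) gives
$$\ell(z)\le(4w^3+w^2)D_c(z)<\frac w{3N}D_c(z).$$
So this cell is never hit in a round that returns a cut.

Divide the slabs into classes according to
$$\omega^2<w\le\omega,\qquad\omega=\rho^2,\rho^4,\rho^8,\dots$$
By Theorem 3.1(3), only $O(\ln\ln R)=O(\Lambda)$ classes occur. We claim that each class hits the cell fewer than $6(N+1)$ times.

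Suppose otherwise, and number $6(N+1)$ such rounds by $t=1,2,\dots$ in their order. Let $z_t$ be the representative in round $t$, and put $X_t=(1,z_t/\hat z)\in\mathbb R^{N+1}$. Then $\|X_t\|^2\le4(N+1)$. With the $\ell$ and $c$ of that round, define $a_t\in\mathbb R^{N+1}$ by
$$\ell(z)/D_c(\hat z)=\langle a_t,(1,z/\hat z)\rangle .$$
By (3.4), $\|a_t\|\le1$. The hit condition and the constraints added in earlier rounds give
$$\langle a_t,X_t\rangle\ge\frac{\omega^4}{3N}\ge\omega^5,\qquad|\langle a_s,X_t\rangle|\le4\omega^7\quad(s<t).$$

Set $V_t=I+\omega^{-14}\sum_{s<t}a_sa_s^{\mathrm T}$. Then $X_t^{\mathrm T}V_tX_t\le100(N+1)\le\omega^{-1}$. By the Cauchy–Schwarz inequality, $a_t^{\mathrm T}V_t^{-1}a_t\ge\omega^{11}$, so
$$\frac{\det V_{t+1}}{\det V_t}=1+\omega^{-14}a_t^{\mathrm T}V_t^{-1}a_t\ge\omega^{-3}.$$
After $6(N+1)$ updates the determinant is at least $\omega^{-18(N+1)}$. But every eigenvalue is at most $1+6(N+1)\omega^{-14}\le\omega^{-15}$. This contradiction proves the claim.

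The chosen cell thus keeps weight at least $2^{-O(N\Lambda)}$. Comparison with (3.7) and (3.9) shows that there are $O(N^2\Lambda)$ rounds. By Theorem 3.1 and Proposition 2.3, each uses $O(N)$ solves and products.

For the final point $z$, Theorem 3.1(1), (2.5) and (2.11) give
$$\|x(z)-x(z^*)\|^2\le\frac4{\delta R}\le\frac{\varepsilon^2}{16}.$$
By Proposition 2.2, $\|x(z)-x^*\|\le\varepsilon/2\le\varepsilon\|x^*\|$. □

**Remark 3.1.** Besides $O(n)$ operations per solve, Method 3.2 solves linear programs and computes centerpoints in $\mathbb R^{2r}$. Their cost is independent of $n$, and for fixed $r$ it is polynomial in $\ln R$. The number of cells is exponential in $r$, so we make no claim of polynomial running time in $r$.

Since $1-\nu$ enters only through a double logarithm, the limiting case $\nu=1$ can be treated as well.

**Corollary 3.1.** *Suppose that $A$ is nonsingular, $\|A^{-1}B\|\le1$, and (1.1) has a solution $x^*$, not necessarily unique. For $0<\varepsilon\le1$, a vector $x$ with*
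$$\|A^{-1}(Ax+B|x|-b)\|\le\varepsilon\|x^*\|$$
*can be found with $O(r^3\ln(r\ln(16/\varepsilon)))$ linear solves and products with $B$.*

**Proof.** The map $\Psi(x)=A^{-1}(b-B|x|)$ is nonexpansive. Put $\nu=1-\varepsilon/8$, and let $x_\nu=\nu\Psi(x_\nu)$. Then
$$\|x_\nu-x^*\|\le\nu\|x_\nu-x^*\|+(1-\nu)\|x^*\| .$$
Hence $\|x_\nu\|\le2\|x^*\|$ and $\|x_\nu-\Psi(x_\nu)\|\le\frac27\varepsilon\|x^*\|$. Apply Theorem 3.2 to $(A,\nu B,\nu b)$ with accuracy $\varepsilon/8$. Since $I-\Psi$ is 2-Lipschitz, the resulting $x$ has residual at most $(\frac27+\frac12)\varepsilon\|x^*\|$. □

**Remark 3.2.** Corollary 3.1 covers the cone program
$$\min\{\langle a,p\rangle:Ep=Ep_0,\ p\in\mathcal L\}$$
whenever its optimality conditions have a solution. Let $\Pi$ be the orthogonal projector onto $\ker E$. With $p=x_+$ and dual slack $m=x_-$, those conditions are
$$x+(I-2\Pi)|x|=2(I-\Pi)p_0-2\Pi a,$$
and $\|I-2\Pi\|=1$. The computed pair $(x_+,x_-)$ is exactly complementary. Its two members lie within $\varepsilon\|x^*\|/2$ of the primal and dual affine spaces. Each linear solve amounts to a saddle-point system with the matrix $E$ and a block diagonal weight, as in an interior-point method.

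## 4. A lower bound

For fixed $r\ge2$, the double logarithm cannot be removed from the dependence on either $\varepsilon$ or $1-\nu$.

**Theorem 4.1.** *Let $r\ge2$, $1/2\le\nu<1$ and $0<\varepsilon\le1/4$. Let $A=I$ and $\mathcal L=\mathcal K^{n_1}\times\mathbb R_+^{r-1}$ with $n_1\ge10q+3$. Consider a deterministic method that accesses $B$ only through at most $q$ linear solves and products $Bv$, all other computation being free. If it reaches relative error $\varepsilon$ for every $b$ and every $B$ with $\|B\|\le\nu$, then*
$$q\ge\frac16\ln\ln\frac{16}{(1-\nu)\varepsilon}-O(1).$$

**Proof.** By the Woodbury formula, a linear solve can be replaced by two products and three solves in which $J_1=tI$ with $|t|\le1$. We may therefore assume that the method performs $Q=5q$ operations of these simpler kinds. Let $v_j$ be the vector supplied in operation $j$ and $t_j$ its scalar. Put $t_j=0$ for a product, and $t_0=0$.

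*The instances.* Let $a$ be the unit axis vector of the first cone, and $f$ that of the second. We choose orthonormal vectors $e_0,\dots,e_{Q+1}$ in the first block, orthogonal to $a$. The vector $e_0$ is fixed at the start. The vector $e_j$ is chosen after operation $j$ has been requested, orthogonal to all vectors supplied so far. The vector $e_{Q+1}$ is chosen in the same way at the end. The assumption on $n_1$ makes these choices possible.

With weights $\omega_j\in\{1/20,1/10\}$, selected below, set
$$S=\sum_{j=1}^{Q+1}\omega_je_je_{j-1}^{\mathrm T},\qquad\Theta=\sum_{j=1}^Qt_je_je_j^{\mathrm T},\qquad C_0=(I+S\Theta)^{-1}S,$$
$$B_\pm=-\big(C_0+\nu^2ff^{\mathrm T}\pm\kappa fe_{Q+1}^{\mathrm T}\big),\qquad\kappa=\tfrac12\nu\sqrt{1-\nu^2},\qquad b=e_0+a/2 .$$
Then $\|C_0\|\le1/9$, and
$$\|B_\pm x\|^2\le\frac{\|x_1\|^2}{81}+(\nu^4+4\kappa^2)\Big(x_2^2+\frac{\|x_1\|^2}4\Big)\le\nu^2\|x\|^2 .$$

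We have
$$(I-tC_0)^{-1}=\big(I-S(tI-\Theta)\big)^{-1}(I+S\Theta). \tag{4.1}$$
The vector $v_j$ is orthogonal to $e_j,\dots,e_{Q+1}$, and $S(t_jI-\Theta)e_j=0$. So the answer to operation $j$ involves only the $e_i$, $t_i$ and $\omega_i$ with $i\le j$. For a solve this follows from (4.1), and for a product from the definition of $C_0$. The term containing $\kappa$ never contributes. Thus the answers can be given as the operations are requested, and they agree for $B_+$ and $B_-$.

*The solutions.* Define
$$P_0=1,\qquad P_j(t)=\omega_j(t-t_{j-1})P_{j-1}(t),\qquad\varphi_j(t)=t^2\sum_{i=0}^jP_i(t)^2 .$$
On $[0.49,0.5]$ we have $|P_j|\le0.15^j$ and $|P_j'|\le0.1$. It follows that $1/2\le\varphi_j'\le2$ there, and that $\varphi_j(0.49)<1/4\le\varphi_j(0.5)$. Let $s_j$ be the root of $\varphi_j=1/4$ in this interval.

Put $s=s_{Q+1}$. By (4.1),
$$\bar x:=(I-sC_0)^{-1}e_0=\sum_jP_j(s)e_j,\qquad s\|\bar x\|=1/2 .$$
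For the second-order cone this gives $|a/2+\bar x|=\|\bar x\|a+s\bar x$. Hence both instances have the first solution block $a/2+\bar x$, of norm less than two.

Put $\xi=|sP_{Q+1}(s)|$. The second blocks solve $x_2-\nu^2|x_2|=\pm\kappa\xi$, and the remaining blocks vanish. One value of $x_2$ is nonpositive. The other is
$$X=\frac{\kappa\xi}{1-\nu^2}\ge\frac\xi{6\sqrt{1-\nu}} .$$
The method gives the same output for both instances, so $X\le2\varepsilon(2+X)$. Therefore
$$\xi\le48\,\varepsilon\sqrt{1-\nu}. \tag{4.2}$$

*The weights.* Put $U_j(t)=(t-t_j)P_j(t)$ and $\eta_j=|U_j(s_j)|$. Then $\eta_0=1/2$, and $|U_j|\le1/2$ and $|U_j'|\le1$ on the interval. Since
$$\varphi_j=\varphi_{j-1}+\omega_j^2t^2U_{j-1}^2,$$
either choice of $\omega_j$ gives $|s_j-s_{j-1}|\le\eta_{j-1}/2$. Hence
$$|U_{j-1}(s_j)|\ge\eta_{j-1}/2,\qquad|P_j(s_j)|\ge\eta_{j-1}/40 .$$
The same formula and $\varphi_j'\le2$ show that the two possible roots $s_j$ differ by at least a fixed multiple of $\eta_{j-1}^2$.

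For $j\le Q$, the scalar $t_j$ is known when $\omega_j$ is selected. Choose the weight whose root is farther from $t_j$. Then $\eta_j\ge c_1\eta_{j-1}^3$ with an absolute constant $c_1>0$. With either choice of $\omega_{Q+1}$, we obtain $\ln(1/\xi)=O(3^Q)$. By (4.2),
$$\ln\frac{16}{(1-\nu)\varepsilon}=O(3^{5q}).$$
Since $5\ln3<6$, the theorem follows. □

## 5. Concluding remarks

Under the norm condition (1.2), which contains the convergence conditions of [5], CCAVE can be solved with a number of linear systems that is polynomial in the number of cones and doubly logarithmic in $1/\varepsilon$ and $1/(1-\nu)$. For fixed $r\ge2$ and $\nu\ge1/2$, Theorems 3.2 and 4.1 determine the deterministic worst-case number over all dimensions, up to a constant factor and an additive constant.

The upper bound is of interest when the cones are large compared with their number and the required accuracy is high. We have not optimized the constants or tested the method numerically. Two questions remain open: the correct power of $r$, and whether the auxiliary computations can be done in time polynomial in $r$.
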